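# Asymptotically minimal RLC realizations at finite tolerance and bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resistor, inductor, capacitor (RLC) network contains at least as many energy storage elements as the McMillan degree $n$ of its impedance, and Hughes proved that some impedances of degree two need five. In this paper we show that this multiplicative excess disappears at high degree once a tolerance and a frequency band are fixed. Every bounded positive-real function of degree $n$ can be matched on a band $[a,b]$, to within $\epsilon\le\frac12$ times its peak value, by a transformerless network with at most $(1+\epsilon)n+\epsilon^{-K}\log(2b/a)$ elements, resistors included. Here $K$ is an absolute constant. The same count gives a match at all frequencies if the moduli of the poles lie in $[a,b]$. No assumption is made on damping, pole separation, or the number of minimum frequencies. We then prove that the term $\log(b/a)$ has the right order: at one fixed tolerance, certain impedances of each even degree $n$, whose poles span $O(n)$ decades, need $5n/2$ energy storage elements. A power of $1/\epsilon$ is also unavoidable in the count of all elements.

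**Index terms:** Passive system, positive-real, minimal realization, network synthesis, rational approximation, inerter.

## I. Introduction

Linear systems theory measures the complexity of a transfer function by its McMillan degree. For passive circuits with transformers this measure is exact, since Brune's procedure realizes a positive-real (PR) function of degree $n$ with $n$ energy storage elements [1]. Without transformers, the Bott-Duffin procedure [2] and its simplifications [3]–[5] use a number of elements that can be exponential in $n$.

Some excess is unavoidable. Hughes and Smith proved this for series-parallel networks [6]. Hughes then proved that almost every biquadratic minimum function needs five energy storage elements in any RLC network [7]. See [8] for series-parallel realizations in degree three, and [9] for a survey.

These results leave open whether the excess is a cost paid for each state. That question matters to a designer, who works to a tolerance and over a finite band. It applies equally to mechanical networks of dampers, springs and inerters [10]. Particular impedances can be fitted well by small RLC networks (see, e.g., [11]), but such fits give no guarantee in terms of the degree. Nor can one approximate each of Brune's transformers separately. If passive networks converge on a band, then they converge on the positive real axis, where an RLC network amplifies neither voltage nor current.

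In this paper we prove that, on a fixed band and at a fixed tolerance, $n+o(n)$ elements suffice for every bounded PR function of degree $n$. This is asymptotically the least possible number, even for networks with transformers. We know of no earlier count asymptotic to $n$ for a class of this generality. The count includes the resistors, so it is about half the number of free coefficients in the function. The remaining information is carried by the way the elements are connected. We also prove that the ratio $5/2$ found in [7] returns, at a fixed tolerance, when the poles may be spread over a number of decades proportional to $n$.

The paper is organized as follows. Section II states the main results (Theorems 2 and 4). Section III introduces narrowband prototypes, which are idealized arrays of resonators coupled by transformers. Section IV shows that almost all of the resonators can share a few sets of turns ratios. Section V converts prototypes into RLC networks and proves Theorem 2. Section VI proves Theorem 4. The standard results that we use are stated in notes A1–A9 of the Appendix.

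We use the following notation. The open right half plane is $\mathbb C_+$, and $H^\infty$, $H^1$ are its Hardy spaces. The conjugate of $z$ is $\bar z$, and the conjugate transpose of $M$ is $M^*$. Matrix norms are spectral, and $\|F\|_\infty=\sup_{x\in\mathbb R}\|F(jx)\|$. Rational functions may have complex coefficients, and degree means McMillan degree. A function is *stable* if it is rational with no poles in $\mathbb C_+\cup j\mathbb R\cup\infty$. It is PR if it is real-rational, and analytic with nonnegative real part in $\mathbb C_+$. All element values are positive. Constants implied by $O(\cdot)$ are absolute, and $c$ is a positive absolute constant that may change from line to line. The parameter $\gamma>0$ is always smaller than a suitable absolute constant.

## II. RLC realizations to a given tolerance

**Definition 1.** For $n\ge1$, let $\mathcal Z_n$ be the set of stable PR functions of degree $n$. An RLC network with impedance $\hat Z$ is an *$\epsilon$-realization of $Z\in\mathcal Z_n$ on $[a,b]$* if
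$$|\hat Z(j\omega)-Z(j\omega)|\le\epsilon\|Z\|_\infty\qquad(a\le\omega\le b).$$
It is an *$\epsilon$-realization* of $Z$ if this inequality holds for all real $\omega$.

**Theorem 2.** There is an absolute constant $K$ with the following property. Let $Z\in\mathcal Z_n$, $0<a\le b$ and $0<\epsilon\le\frac12$.

1. $Z$ has an $\epsilon$-realization on $[a,b]$ whose total number of elements is at most
$$(1+\epsilon)n+\epsilon^{-K}\log(2b/a).\tag{1}$$
2. If every pole of $Z$ has modulus in $[a,b]$, then $Z$ has an $\epsilon$-realization whose total number of elements is at most (1).

Poles on the imaginary axis are permitted if the error is measured by the reflection coefficient.

**Corollary 3.** Let $Z$ be any PR function of degree $n\ge1$, let $R>0$, and let $a,b,\epsilon$ be as in Theorem 2. After increasing the absolute constant $K$, there is an RLC network with at most (1) elements whose impedance $\hat Z$ satisfies
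$$\left|\frac{\hat Z(j\omega)-R}{\hat Z(j\omega)+R}-\frac{Z(j\omega)-R}{Z(j\omega)+R}\right|\le\epsilon\qquad(a\le\omega\le b).$$

Both results are proved at the end of Section V. The next theorem is proved in Section VI.

**Theorem 4.** There are absolute constants $\epsilon_0,K_0>0$ for which the following hold.

1. For every $n$, some $Z\in\mathcal Z_n$ with all poles at $-1$ needs at least $n$ energy storage elements in every $\epsilon$-realization with $\epsilon<\frac12$.
2. For every even $n$, some $Z\in\mathcal Z_n$ with pole moduli in $[1,e^{K_0n}]$ needs at least $5n/2$ energy storage elements in every $\epsilon_0$-realization, however many resistors are used.
3. For every even $n$, some $Z\in\mathcal Z_n$ with pole moduli in $[1,2]$ needs at least $3n/2$ elements, resistors included, in every $n^{-K_0}$-realization.

Thus, in condition 2 of Theorem 2, the coefficient of $n$ cannot be less than one, the logarithm cannot be replaced by $o(\log(b/a))$, and $\epsilon^{-K}$ cannot be replaced by $\epsilon^{-o(1)}$.

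Let $E(n,B,\epsilon)$ be the least number of energy storage elements that suffices for an $\epsilon$-realization of every $Z\in\mathcal Z_n$ with pole moduli in $[1,B]$. For every sufficiently small fixed $\epsilon$, the two theorems give
$$E(n,B,\epsilon)=(1+o(1))n\quad\text{if }\log B=o(n),$$
$$E(n,B,\epsilon)\ge 5n/2\quad\text{if }\log B\ge K_0n\text{ and }n\text{ is even}.$$
For fixed $B$, we may also take $\epsilon=n^{-1/(K+1)}$. This gives tolerance $n^{-c}$ with $n+O(n^{1-c}\log 2B)$ elements.

Several ingredients of the construction are classical. Splitting an impedance through its real part is Miyata's idea [12], and embedding it in a lossless network is Darlington's [13]. Our prototypes are multiport versions of the transversal arrays of filter design [14]. Capacitive dividers and all-pass lattices are standard [15]. Sharing a small stock of subcircuits recalls Lupanov's method for switching circuits [16]. The main new step is Theorem 9, which rounds the turns ratios with an error that does not grow with the degree.

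## III. Narrowband prototypes

We write $p$ for a local frequency variable. In Section V, the point $p=jx$ will correspond to the physical frequency $\omega=1+wx$, where $w$ is small.

**Definition 5.** A *prototype* of size $r\le15$ is an expression
$$X(p)=jA+\sum_i\frac{k_i\,u_iu_i^T}{p-j\nu_i},\tag{2}$$
where the sum is finite, $A$ is real symmetric, $k_i>0$, $\nu_i\in\mathbb R$, and $u_i$ is a unit vector in $\mathbb R^r$. The $i$th term is a *resonator* with *weight* $k_i$, *frequency* $\nu_i$ and *direction* $u_i$. The *response* of $X$ is
$$\rho_X=2\big[(I+X)^{-1}\big]_{11}-1.$$
We call $X$ *moderate* if $\|X(1)\|=O(1)$.

The response is the reflection coefficient at port 1 of the lossless admittance $X$ when the other ports are terminated in unit resistors. It is stable, $\|\rho_X\|_\infty\le1$, and its degree is at most the number of resonators.

For a stable scalar function $\rho$ with poles $\lambda_1,\dots,\lambda_N$ (with multiplicity), put
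$$\tau_\rho(x)=\sum_{i=1}^N\frac{2|\Re\lambda_i|}{|jx-\lambda_i|^2},\qquad \mu_\rho(J)=\frac1{2\pi}\int_J\tau_\rho(x)\,dx .$$
Then $\mu_\rho(\mathbb R)=N$, so $\mu_\rho$ distributes the degree along the frequency axis.

An *extension* of $\rho$ is a stable symmetric $3\times3$ matrix $S$ that is unitary on $j\mathbb R$ and satisfies, up to constant factors of modulus one,
$$S_{11}=\rho,\qquad \det S=\prod_{i=1}^N\frac{p+\bar\lambda_i}{p-\lambda_i}.$$
If $D$ is a constant diagonal unitary matrix, then $DSD$ is also an extension. The next lemma is an application of the symmetric Potapov factorization of Baratchart, Enqvist, Gombani and Olivi [17], and we claim no novelty for it.

**Lemma 6.** Every stable $\rho$ with $\|\rho\|_\infty<1$ has an extension with $S_{11}=\rho$.

*Proof.* Let $\rho=h/q$ in lowest terms, and write $g^\sim(p)=\overline{g(-\bar p)}$. Factor $qq^\sim-hh^\sim=ff^\sim$, where $f$ has degree $N$ and all its zeros lie in $\mathbb C_+$. With the Blaschke product $b=f/f^\sim$, the matrix
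$$S=\begin{bmatrix}h/q&f/q&0\\ f/q&-bh^\sim/q&0\\0&0&b\end{bmatrix}$$
is stable, symmetric and unitary on $j\mathbb R$. Its determinant is $-b^2q^\sim/q$, and it has the form
$$S=\begin{bmatrix}\rho&b\,y^T\\ b\,y&b\,T\end{bmatrix},\qquad y,\ T\text{ stable}.\tag{3}$$

Let $z$ be a zero of $b$, and put $\beta=(p-z)/(p+\bar z)$. A complex quadratic form in two variables has a nontrivial zero. So there is a constant unitary $U$ whose first column $v$ satisfies $v^TT(z)v=0$. Let $V=U\operatorname{diag}(\beta^{-1},1)$. Then $\beta V^Ty$ and $\beta V^TTV$ are stable. Hence $\operatorname{diag}(1,V)^TS\operatorname{diag}(1,V)$ has the form (3) with $b/\beta$ in place of $b$. It remains symmetric and unitary on $j\mathbb R$, and its determinant has lost a factor $\beta^2$. Repeating this step $N$ times proves the lemma. ∎

**Lemma 7.** Let $S$ be an extension of $\rho$. Write the eigenvalues of $S(jx)$ as $e^{-j\vartheta_l(x)}$, $l=1,2,3$, with $\vartheta_l$ real analytic (see A3). For real $t$ with $\det(I+e^{jt}S(\infty))\ne0$, let $X_t=2(I+e^{jt}S)^{-1}-I$.

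1. Each $\vartheta_l'\ge0$, and $\vartheta_1'+\vartheta_2'+\vartheta_3'=\tau_\rho$.
2. $X_t$ is a prototype with response $e^{jt}S_{11}$. It has one resonator, of frequency $\nu$ and weight $2/\vartheta_l'(\nu)$, for each pair $(l,\nu)$ with $\vartheta_l(\nu)\equiv t+\pi\pmod{2\pi}$. At most $\mu_\rho(J)+3$ resonators have frequency in a given interval $J$.
3. If $t$ is uniform on $[0,2\pi]$, then $X_t$ is moderate with probability at least $\frac34$.

*Proof.* By A1, $X_t$ is a prototype. In an analytic orthonormal eigenbasis $v_l(x)$,
$$X_t(jx)=\sum_l j\tan\frac{\vartheta_l(x)-t}{2}\;v_l(x)v_l(x)^*.$$
The poles of $X_t$ are simple, with real positive semidefinite residues. So $\vartheta_l'(\nu)>0$ at each pair in condition 2, and the nonzero eigenvalues of the residue at $j\nu$ are the numbers $2/\vartheta_l'(\nu)$. Diagonalizing the residues over $\mathbb R$ gives the resonators.

Only finitely many $t$ modulo $2\pi$ are excluded, so $\vartheta_l'\ge0$ everywhere. Differentiating the argument of $\det S(jx)$ completes condition 1. The count in condition 2 follows, since the $l$th branch contributes at most $1+\frac1{2\pi}\int_J\vartheta_l'$ resonators.

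For condition 3, let $z_1,z_2,z_3$ be the eigenvalues of the contraction $S(1)$. With probability at least $\frac34$, all three numbers $|1+e^{jt}z_l|$ are at least $\frac1{10}$. Now use
$$\|X_t(1)\|\le1+\frac{8}{|\det(I+e^{jt}S(1))|}.\tag{4}$$
∎

Resonators outside an interval of interest can be merged.

**Lemma 8.** Let $X$ be a moderate prototype, and let $0<T\le1/\gamma$. Keep the resonators with $|\nu_i|\le T+\gamma$. The others can be replaced by $O(\gamma^{-7})$ resonators with frequencies $O(\gamma^{-8})$, and $A$ can be changed, so that the resulting prototype $X'$ satisfies $X'(1)=X(1)$ and
$$\rho_{X'}(jx)=\rho_X(jx)+O(\gamma)\qquad(|x|\le T).$$

*Proof.* Put $M_i=k_iu_iu_i^T/(1+\nu_i^2)$. Then
$$X(p)=j\Im X(1)+\sum_iM_i\frac{1-j\nu_ip}{p-j\nu_i},\qquad \sum_iM_i=\Re X(1),$$
and so $\sum\|M_i\|=O(1)$. At $p=jx$, with $x=\tan\xi$ and $\nu_i=\tan\theta_i$, the fraction equals $-j\cot(\xi-\theta_i)$.

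Divide $(\arctan(T+\gamma),\pi/2)$ and its negative into $\lceil\gamma^{-7}\rceil$ equal parts each. Move every $\theta_i$ in these two arcs to the midpoint of its part, keeping $M_i$ fixed. The terms collected at one midpoint can be written as at most $r$ resonators, and their frequency is $O(\gamma^{-8})$. The value $X(1)$ is unchanged. For $|x|\le T$ and $\nu=\tan\theta$ with $|\nu|\ge T+\gamma$,
$$|\sin(\xi-\theta)|=\frac{|x-\nu|}{\sqrt{(1+x^2)(1+\nu^2)}}\ge c\gamma^3.$$
Thus $X(jx)$ changes by $O(\gamma^{7}\gamma^{-6})$, and A2 completes the proof. ∎

## IV. Prototypes with few directions

In Section V, each resonator will cost two elements and each *distinct* direction will cost $O(1)$ elements. We therefore need the following result.

**Theorem 9.** Let $\rho$ be stable of degree $N$, with $\|\rho\|_\infty<1$. There is a moderate prototype $\hat X$ of size 15, with at most $N+O(\gamma N+1)$ resonators and $O(\gamma N)+\gamma^{-O(1)}$ distinct directions, such that
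$$\|\zeta\rho_{\hat X}-\rho\|_\infty=O(\gamma)$$
for some constant $\zeta$ with $|\zeta|=1$.

The proof is at the end of this section. We will round directions to a finite net, and two things can go wrong. First, a small change of direction can have a large effect when resonators interact strongly. We avoid this by choosing the phases at the ports at random, as in the theory of Clark measures [18]. Second, the effects of distant resonators can accumulate to a large reactance error. We cancel this error by a slightly lossy correction of degree $O(\gamma N+1)$.

Call the $i$th resonator in (2) *$\Lambda$-isolated* if
$$\Big\|X(jx)-\frac{k_iu_iu_i^T}{j(x-\nu_i)}\Big\|\le\Lambda\qquad\text{for }|x-\nu_i|\le2k_i/\Lambda.\tag{5}$$
No other resonator then has its frequency in that interval. Consequently, the intervals
$$J_i=[\nu_i-k_i/\Lambda,\ \nu_i+k_i/\Lambda]$$
belonging to the $\Lambda$-isolated resonators are pairwise disjoint.

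**Lemma 10.** Let $\rho$ be as in Theorem 9. There is a moderate prototype $X$ of size 3, with at most $N+3$ resonators, whose response is $\rho$ times a constant of modulus one. All but $O(\gamma N)$ of its resonators are $\Lambda$-isolated, where $1\le\Lambda=O(\gamma^{-40})$.

*Proof.* By Lemmas 6 and 7 we may assume $N\ge1$. Put $\sigma=\gamma^5$ and $\tau=\tau_\rho$. Write $\lambda_i=-y_i+jx_i$, and let $d(x)=\min_i|x-x_i|$. Given an extension $S$ of $\rho$, call a pair $(l,\nu)$ *regular* if

- (a) $\tau(\nu)d(\nu)\ge\sigma$;
- (b) the three eigenvalues of $S(j\nu)$ are at least $\sigma$ apart;
- (c) $\vartheta_l'(\nu)\ge\sigma\tau(\nu)$.

**Step 1: the integral of $\tau$ over the set where (a) fails is $O(\gamma N)$.** Let $M=\lceil1/\gamma\rceil$. Obtain $\tau_0$ from $\tau$ by keeping the $i$th term only where $|x-x_i|\le My_i$. Then $\int(\tau-\tau_0)=O(\gamma N)$.

The $O(N/\gamma)$ points $x_i+my_i$, with $m$ an integer and $|m|\le M$, cut the line into gaps. On the two unbounded gaps, $\tau_0=0$. On a bounded gap $J$, each term of $\tau_0$ either vanishes or varies by a factor at most $e$. So the points within $\gamma|J|$ of the ends of $J$ carry a fraction $O(\gamma)$ of $\int_J\tau_0$.

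At the other points of $J$ we have $d\ge\gamma|J|$, so failure of (a) implies $\tau<\gamma^4/|J|$. These points contribute at most $\gamma^4$ per gap. Summing over the gaps proves the claim.

**Step 2: $S$ can be chosen so that the same bound holds for (b).** We use an elementary analogue of Minami's estimate [19]. Let $U$ be a fixed symmetric unitary $3\times3$ matrix. Let $D$ be diagonal, with independent entries uniform on the unit circle.

Suppose $DUD$ has two eigenvalues within $2\sigma$ of $-1$. Then $U+D^{-2}$ has two singular values at most $2\sigma$, so its $2\times2$ minors have modulus at most $4\sigma$. Its diagonal entries $z_1,z_2,z_3$ are independent, each is uniform on a circle of radius one, and
$$|z_lz_m-U_{lm}^2|\le4\sigma\qquad(l\ne m).$$
The probability that all three $|z_l|$ are less than $\sigma^{2/5}$ is $O(\sigma^{6/5})$. Given a value of $z_l$ with $|z_l|\ge\sigma^{2/5}$, the other two entries must lie in prescribed discs of radius $4\sigma^{3/5}$. This also has probability $O(\sigma^{6/5})$.

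By rotational invariance, the same bound holds with any point of the unit circle in place of $-1$. Taking $O(1/\sigma)$ equally spaced points shows that $DUD$ has two eigenvalues within $\sigma$ of each other with probability $O(\sigma^{1/5})=O(\gamma)$. Apply this to $U=S(jx)$ and integrate against $\tau(x)\,dx$. For some $D$, the extension $DSD$ has the required property.

**Step 3: choice of $t$.** The integral of $\vartheta_l'$ over the set where (c) fails is at most $2\pi\sigma N$. By Lemma 7 and a change of variable, the mean over $t$ of the number of resonators of $X_t$ coming from irregular pairs is
$$\frac1{2\pi}\sum_l\int_{\{\nu:\ (l,\nu)\text{ irregular}\}}\vartheta_l'(\nu)\,d\nu=O(\gamma N).$$
By Markov's inequality and condition 3 of Lemma 7, some $X=X_t$ is moderate and has $O(\gamma N)$ such resonators.

**Step 4: regular pairs give isolated resonators.** Let $(l,\nu)$ be a regular pair giving a resonator of weight $k$, and put $z=\tau(\nu)(p-j\nu)$. If $|z|\le\sigma/2$, then (a) gives $|p-\lambda_i|\ge\frac12|j\nu-\lambda_i|$ for all $i$.

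For $\Re p\ge0$ we have $\|S(p)\|\le1$. For $\Re p<0$, all singular values of $S(p)=(S(-\bar p)^*)^{-1}$ are at least one, so
$$\log\|S(p)\|\le\log|\det S(p)|\le\sum_i\frac{2y_i|\Re p|}{|p-\lambda_i|^2}\le4|z|.$$
Thus $S$ and $\Delta(z)=\det(I+e^{jt}S(p))$ are $O(1)$ on $|z|\le\sigma/2$.

We have $\Delta(0)=0$, and $|\Delta'(0)|\ge\sigma^3$ by (b) and (c). Cauchy's estimate gives $\Delta(z)=\Delta'(0)z+O(|z|^2/\sigma^2)$. Hence $|\Delta(z)|\ge\sigma^3|z|/2$ on a disc $|z|\le c\sigma^5$. The only pole of $X$ in this disc is its centre, and $\|X\|=O(\sigma^{-8})$ on its boundary.

By (c), $k\tau(\nu)\le2/\sigma$, so the resonator's own term is $O(\sigma^{-6})$ on that boundary. By (b), it is the only resonator of frequency $\nu$. The maximum principle now bounds the difference in (5) by $O(\sigma^{-8})$ throughout the disc. Take $\Lambda$ to be a large absolute multiple of $\sigma^{-8}$. The interval in (5) then lies in the disc, and (5) holds. ∎

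*Proof of Theorem 9.* Let $X$ and $\Lambda$ be as in Lemma 10. In this proof, sums over $i$ run over the $\Lambda$-isolated resonators.

**Step 1: rounding.** Let $\delta=\gamma^2/\Lambda$, and take a $\delta$-net of the unit sphere in $\mathbb R^3$ with $O(\delta^{-2})$ points. Obtain $X'$ from $X$ by replacing the direction $u_i$ of each isolated resonator by a net point $\tilde u_i$ within distance $\delta$. Then $X'$ has $O(\gamma N)+\gamma^{-O(1)}$ distinct directions. Put
$$A_i=\Lambda(\tilde u_i\tilde u_i^T-u_iu_i^T),\qquad t_i(x)=\Lambda(x-\nu_i)/k_i.$$
Then $\|A_i\|\le2\gamma^2$ and $X'(jx)-X(jx)=-j\sum_iA_i/t_i(x)$.

Fix a smooth real function $h$ with $h(t)=1/t$ for $|t|\ge1$, and let
$$E(x)=\sum_iA_i\,h(t_i(x)).$$
Outside the intervals $J_i$, we have $X'+jE=X$.

On $J_i$, the disjointness of the intervals shows that $X'+jE$ is obtained from $X$ by changing $u_i$ alone to $\tilde u_i$ and adding $O(\gamma^2)$. Let $U_i$ be a rotation with $U_iu_i=\tilde u_i$ and $\|U_i-I\|\le\delta$. By (5),
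$$X'+jE=U_iXU_i^T+O(\gamma^2)\qquad\text{on }J_i.$$
Since $(I+U_iXU_i^T)^{-1}=U_i(I+X)^{-1}U_i^T$, note A2 gives
$$\|(I+X'+jE)^{-1}-(I+X)^{-1}\|_\infty=O(\gamma^2).\tag{6}$$

Fix unit vectors $e_1,\dots,e_6\in\mathbb R^3$ such that the $e_le_l^T$ form a basis of the real symmetric matrices. Then $E=\sum_lE_l\,e_le_l^T$, where
$$E_l(x)=\sum_ia_{il}\,h(t_i(x)),\qquad a_{il}\in\mathbb R,\quad a_{il}=O(\gamma^2).$$
The functions $E_l$ need not be small.

**Step 2: $E_l$ is within $O(\gamma^2)$ of $H^\infty$.** Let $\Gamma_i$ be the semicircle in $\mathbb C_+$ with diameter $jJ_i$, and let $f\in H^1$ be rational. Apply Cauchy's theorem to $f(p)/(p-j\nu_i)$ in the part of $\mathbb C_+$ outside $\Gamma_i$. This gives
$$\Big|\int_{\mathbb R\setminus J_i}\frac{f(jx)}{t_i(x)}\,dx\Big|\le\int_{\Gamma_i}|f|\,|dp|.$$

Consider a square in the right half plane with one side, of length $\ell$, on $j\mathbb R$. The semicircles whose diameters lie in that side have total length at most $\pi\ell/2$, because the $J_i$ are disjoint. At most two other semicircles meet the square, each in length at most $4\ell$. Carleson's theorem (A5) therefore applies to arc length on $\bigcup\Gamma_i$, and
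$$\Big|\int E_l(x)f(jx)\,dx\Big|\le O(\gamma^2)\sum_i\Big(\int_{J_i}|f|\,dx+\int_{\Gamma_i}|f|\,|dp|\Big)=O(\gamma^2)\|f\|_1.$$
The claim follows from the duality formula in A5.

**Step 3: a passive correction of low degree.** The function $h(\tan\xi)$ is smooth and $\pi$-periodic. So $h(x)=\Re h_+(jx)$ for some $h_+\in H^\infty$ that is smooth up to the boundary, including $\infty$. Thus $E_l$ is the real part on the axis of
$$\sum_ia_{il}\,h_+\big(\Lambda(p-j\nu_i)/k_i\big).$$
Total variation is unchanged by translation and scaling, so this function has total variation $O(\gamma^2(N+3))$ on the axis.

Put $m=\lceil\gamma(N+3)\rceil$. By Pekarskii's theorem (A6), this function is within $O(\gamma)$ of a stable function of degree at most $m$. Taking real parts, $E_l$ is within $O(\gamma)$ of a rational function of degree at most $2m$. By Step 2 and A4, there is a stable $g_l$ of degree at most $2m$ with $\|g_l-jE_l\|_\infty=O(\gamma)$. After adding a constant $O(\gamma)$, we have $\gamma\le\Re g_l=O(\gamma)$ on the closed right half plane.

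Let $Y=X'+\sum_lg_l\,e_le_l^T$. From (6) and A2,
$$\|(I+Y)^{-1}-(I+X)^{-1}\|_\infty=O(\gamma).\tag{7}$$
Both inverses are stable, so the same bound holds at $p=1$. As $X$ is moderate and $\gamma$ is small, $\|Y(1)\|=O(1)$.

Transfer each constant $j\Im g_l(1)$ from $g_l$ to the constant term of $X'$. This leaves $Y$ unchanged and makes $0<g_l(1)=O(\gamma)$. It follows that $X'$ is now moderate.

**Step 4: embedding the correction.** Apply Lemma 6 to $\rho_l=(1-g_l)/(1+g_l)$, obtaining $S$. Put $S_z=\operatorname{diag}(1,z,z)\,S\operatorname{diag}(1,z,z)$. The determinants of $I+S_z(1)$ and $I+S_z(\infty)$ are polynomials in $z$, with constant terms $1+\rho_l(1)\ge1$ and $1+\rho_l(\infty)\ne0$. So for some $|z|=1$, the first has modulus at least $\frac12$ and the second is nonzero.

By Lemma 7 and (4), $W_l=2(I+S_z)^{-1}-I$ is a moderate prototype with at most $2m+3$ resonators. We have $[(I+W_l)^{-1}]_{11}=1/(1+g_l)$. Equivalently, $g_l$ is the Schur complement of $W_l+\operatorname{diag}(0,1,1)$ onto the first coordinate.

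Let $P_0$ embed $\mathbb R^3$ as the first three coordinates of $\mathbb R^{15}$. Let $P_l$ be the $15\times3$ matrix whose columns are $P_0e_l$ and the coordinate vectors numbered $2l+2$ and $2l+3$. Then
$$\hat X=P_0X'P_0^T+\sum_{l=1}^6P_lW_lP_l^T$$
is a moderate prototype with the stated numbers of resonators and directions. The Schur complement of $I+\hat X$ onto the first three coordinates is $I+Y$, so (7) completes the proof. ∎

## V. RLC realizations from prototypes

We first remove the transformers and imaginary constants from a prototype.

**Lemma 11.** Let $X$ be a moderate prototype with $N$ resonators and $d$ distinct directions, and suppose all $|\nu_i|\le V$, where $V\ge1$. Let $|\zeta|=1$ and $0<w\le1/(2V)$. There is an RLC network (possibly an open circuit), with at most $2N+O(d+1)$ energy storage elements and at most 14 resistors, whose admittance $\hat Y$ satisfies
$$\frac{1-\hat Y(j\omega)}{1+\hat Y(j\omega)}=\zeta\rho_X(jx)+O(wV^2)\qquad(\omega=1+wx,\ |x|\le V).$$

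*Proof.* The vertices will come in pairs $l^+,l^-$, and the network will be invariant under exchanging all the signs. For real $s>0$, the admittance across a pair is the minimum of the quadratic form in A8. By symmetry and convexity, we may restrict to potentials $\pm v_l/2$ at $l^\pm$.

A branch of admittance $y$ between $l^+$ and $l^-$ contributes $yv_l^2$ to the form. Two branches of admittance $2y$ joining pair $l$ to pair $m$ contribute $y(v_l-v_m)^2$ if they join like signs, and $y(v_l+v_m)^2$ otherwise. The resulting formulas are rational in $s$, so they also hold on $j\mathbb R$.

Start with pairs $1,\dots,r$, and let $v=(v_1,\dots,v_r)^T$. Since $X$ is moderate, $\sum k_i=O(V^2)$ and $\|A\|=O(V)$.

**The constant term.** Write $v^TAv$ as a combination of the $v_l^2$ and $(v_l-v_m)^2$, with real coefficients $\alpha=O(V)$. Use $y=\alpha s$ when $\alpha>0$, and $y=|\alpha|/s$ when $\alpha<0$. This takes $O(1)$ elements, and contributes the matrix $jA+O(wV^2)$ at $s=j\omega$.

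**The resonators.** Put $\omega_i=1+w\nu_i$ and $\psi_i(s)=2wk_is/(s^2+\omega_i^2)$. Then
$$\psi_i(j\omega)=\frac{k_i}{j(x-\nu_i)}+O(wk_i).$$
For each distinct direction $u$, let
$$\hat u=\frac{u}{\|u\|_1},\qquad \psi=\|u\|_1^2\sum_{i:\,u_i=u}\psi_i,\qquad C_u=\psi'(0).$$
By A1, $1/\psi^\circ=1/\psi-1/(C_us)$ is the impedance of an LC network with at most two elements for each resonator in this direction.

Connect one copy of this LC network across a new pair $u^\pm$. Join that pair to the pairs $1,\dots,r$ by at most $2r$ capacitors, so that the total contribution is
$$\psi^\circ v_u^2+C_us\sum_l|\hat u_l|\big(v_u-\operatorname{sgn}(\hat u_l)v_l\big)^2.$$
Since $\sum|\hat u_l|=1$, the minimum of this expression over $v_u$ is
$$\psi\,(\hat u^Tv)^2+C_us\Big(\sum_l|\hat u_l|v_l^2-(\hat u^Tv)^2\Big).$$
The first term is $\sum_{i:\,u_i=u}\psi_i\,(u^Tv)^2$. The second terms, summed over $u$, have a matrix of norm $O(wV^2)$ at $s=j\omega$, because $\sum_uC_u=O(w\sum k_i)$.

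The pairs $1,\dots,r$ now have a lossless admittance matrix equal to $X(jx)+O(wV^2)$ at $s=j\omega$. Put unit resistors across pairs $2,\dots,r$. By A2, the admittance $Y_1$ across pair 1 satisfies $(1-Y_1)/(1+Y_1)=\rho_X+O(wV^2)$.

**The phase.** If $\zeta=1$ we are done. Otherwise, take a new pair $0^\pm$ as the terminals. Add the four-element lattice contributing $\frac y2(v_0-v_1)^2+\frac1{2y}(v_0+v_1)^2$, with $y=Cs$. Direct calculation gives
$$\frac{1-\hat Y}{1+\hat Y}=\Big(\frac{1-Cs}{1+Cs}\Big)^2\,\frac{1-Y_1}{1+Y_1}.$$
The first factor is $e^{-4j\arctan C\omega}$ at $s=j\omega$. For a suitable $C>0$ it equals $\zeta+O(wV)$. ∎

Next we split an impedance into narrow channels. Let $Z\in\mathcal Z_n$ with $\|Z\|_\infty=1$. For $s\in\mathbb C_+$,
$$Z(s)=\frac2\pi\int_0^\infty\frac{s}{s^2+y^2}\,\Re Z(jy)\,dy.\tag{8}$$
Let $\chi$ be the indicator of $[-\frac12,\frac12]$, convolved with a fixed smooth probability density rescaled to have support in $[-\gamma,\gamma]$. Then $\sum_{l\in\mathbb Z}\chi(t-l)=1$, and the first two derivatives of $\chi$ are $O(\gamma^{-2})$.

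For $\omega_0,w>0$, define the *channel* $Z_{\omega_0}$ by inserting the factor $\chi(w^{-1}\log(y/\omega_0))$ in the integral (8). This function extends continuously to $j\mathbb R$.

**Lemma 12.** There is an absolute constant $K_1\ge1$ such that the following holds for $w=\gamma^{K_1}$. Let $J=\{\omega>0:|\log(\omega/\omega_0)|\le(\frac12+4\gamma)w\}$. There is an RLC network with at most
$$(2+O(\gamma))\,\mu_Z(J)+\gamma^{-O(1)}$$
elements whose impedance $\hat Z$ satisfies, for all $\omega>0$,
$$|\hat Z(j\omega)-Z_{\omega_0}(j\omega)|=\frac{O(\gamma)}{1+|\Omega|},\qquad \Omega=\frac1{2w}\Big(\frac\omega{\omega_0}-\frac{\omega_0}\omega\Big).\tag{9}$$

*Proof.* Scale frequency so that $\omega_0=1$. All estimates made before the choice of $K_1$ are uniform in $w\le\gamma$. Put
$$F(p)=Z(j+wp),\qquad G(x)=\Re F(jx),\qquad \phi(x)=\chi\big(w^{-1}\log(1+wx)\big),$$
with $\phi=0$ for $x\le-1/w$. The support of $\phi$ lies in $|x|\le T_0=\frac12+2\gamma$. Let
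$$\Phi(p)=\frac1\pi\int\frac{\phi(t)G(t)}{p-jt}\,dt,\qquad \alpha=\frac1\pi\int\phi(t)G(t)\,dt\in[0,1].$$
Then $\Re\Phi\ge0$, and partial fractions give
$$Z_{\omega_0}(j\omega)=\Phi(jx)+O(w)\qquad(\omega=1+wx>0).\tag{10}$$

**Step 1: separating a smooth part.** Put $\psi(t)=(1+jt)^2\phi(t)$ and
$$f(p)=(p+1)^2\Big(\Phi(p)-\frac{\alpha}{p+1}\Big).$$
Direct calculation for $f$, and the Herglotz formula for $F$, give
$$f(p)=f_0+\frac1\pi\int\frac{1-jtp}{p-jt}\,\frac{\psi(t)G(t)}{1+t^2}\,dt,\qquad F(p)=j\Im F(1)+\frac1\pi\int\frac{1-jtp}{p-jt}\,\frac{G(t)}{1+t^2}\,dt,$$
with a constant $f_0=O(1)$. Since $\psi G$ is smooth with compact support, $f\in H^\infty$. With $x=\tan\xi$ and $t=\tan\theta$,
$$f(jx)-\psi(x)F(jx)=f_0-j\psi(x)\Im F(1)-\frac j\pi\int_{-\pi/2}^{\pi/2}\cot(\xi-\theta)\big(\psi(t)-\psi(x)\big)G(t)\,d\theta.$$
By Taylor's theorem, $\cot(\xi-\theta)(\psi(t)-\psi(x))$ and its derivative in $\xi$ are $O(\gamma^{-2})$. As $|G|\le1$, the function $f-\psi F$ is $\pi$-periodic in $\xi$ with Lipschitz constant $O(\gamma^{-2})$, and $\|f\|_\infty=O(\gamma^{-2})$.

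**Step 2: reducing the degree.** Apply Lemmas 6 and 7 to $F/2$, and then Lemma 8 with $T=T_0$. A constant multiple of the resulting response is a stable $\tilde F$ with $\|\tilde F\|_\infty\le2$ and $\tilde F=F+O(\gamma)$ on the support of $\psi$. The interval $|x|\le T_0+\gamma$ corresponds to a subset of $J$, so $\tilde F$ has degree at most $\mu_Z(J)+O(\gamma^{-7})$.

By A7, there are rational functions $R_1,R_2$ of degree $O(\gamma^{-3})$ that are within $\gamma$ of $\psi$ and $f-\psi F$, respectively, on the axis. So $R_1\tilde F+R_2=f+O(\gamma)$ there. By A4, there is a stable $Q$ with
$$\deg Q\le\mu_Z(J)+O(\gamma^{-7}),\qquad \|Q-f\|_\infty\le\kappa,\qquad \gamma\le\kappa=O(\gamma).$$
Put $\alpha_1=\alpha+2\kappa$ and
$$\Phi_1=\frac{\alpha_1}{p+1}+\frac{Q}{(p+1)^2}.$$
At $p=jx$, we have
$$|\Phi_1-\Phi|\le\frac{3\kappa}{|p+1|},\qquad \Re\Phi_1\ge\frac{\kappa}{|p+1|^2},\qquad |\Phi_1|=\frac{O(\gamma^{-2})}{|p+1|}.\tag{11}$$

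**Step 3: extracting a parallel resonator.** Let
$$Y=\frac1{\Phi_1}-\frac p{\alpha_1}=\frac1{\alpha_1}\Big(1-\frac{Q}{(p+1)\Phi_1}\Big).$$
On the axis,
$$|(p+1)\Phi_1|\ge\max\Big\{\frac\kappa{|p+1|},\ \alpha_1-\frac{\|Q\|_\infty}{|p+1|}\Big\}\ge c\gamma^4.$$
Also $\Re\Phi_1>0$ in $\mathbb C_+$. Hence $Y$ is stable and $\|Y\|_\infty=O(\gamma^{-7})$. By (11), $\Re Y=\Re\Phi_1/|\Phi_1|^2\ge c\gamma^5$ on the axis. So $\rho=(1-Y)/(1+Y)$ is stable, $\|\rho\|_\infty<1$, and $\deg\rho\le\deg Q+3$.

**Step 4: the network.** Let $\beta=\gamma^{40}$ and $T=1/\beta$. Apply Theorem 9 to $\rho$, and then Lemma 8 with this $T$, both with $\beta$ in place of $\gamma$. The frequencies of the resulting prototype are bounded by $V=\beta^{-9}$. Fix $K_1$ so that $wV^2\le\beta$.

Lemma 11 gives a network, with the required number of elements, whose reflection coefficient is $\rho(jx)+O(\beta)$ for $|x|\le T$. Since $|1+\rho|\ge c\gamma^7$, its admittance there is $Y(jx)+O(\beta\gamma^{-14})$. Add a series resistance $\gamma^{20}$. The new admittance $\hat Y$ satisfies
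$$\hat Y(j\omega)=Y(jx)+O(\gamma^6)\quad(|x|\le T),\qquad |\hat Y(j\omega)|\le\gamma^{-20}\quad(\omega>0).$$
Finally, connect in parallel an inductor and a capacitor of total admittance $(s+1/s)/(2w\alpha_1)$. Then
$$1/\hat Z(j\omega)=j\Omega/\alpha_1+\hat Y(j\omega).$$

**Step 5: the error.** Note that $\Omega=x(1+\omega)/(2\omega)$. Suppose first that $|x|\le T$. Then $\Omega=x+O(wT^2)$, so $1/\hat Z=1/\Phi_1+O(\gamma^6)$. By (11), $\hat Z=\Phi_1+O(\gamma^2)/(1+x^2)$. Together with (10) and (11), this gives (9).

Suppose next that $|x|>T$. Then $|\Omega|\ge T/2$, so
$$\hat Z(j\omega)=\frac{\alpha_1}{j\Omega}\big(1+O(\gamma^{20})\big).$$
In the integral defining $Z_{\omega_0}$ we have $|y^2-1|\le3w$, whereas $|\omega^2-1|\ge wT$. Hence
$$Z_{\omega_0}(j\omega)=\frac{\alpha}{j\Omega}\big(1+O(1/T)\big).$$
Since $\alpha_1-\alpha=O(\gamma)$, we again obtain (9). ∎

*Proof of Theorem 2.* Scale the impedance so that $\|Z\|_\infty=1$.

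**Proof of 1.** Let $w$ be as in Lemma 12. For $\theta\in[0,1]$, consider the channels centred at $\omega_l=e^{w(l+\theta)}$, $l\in\mathbb Z$, and their intervals $J_l$. Since $Z$ is real, $\mu_Z((0,\infty))=n/2$. The mean of $\sum_l\mu_Z(J_l)$ over $\theta$ is therefore $(1+8\gamma)n/2$. Fix a $\theta$ for which the sum is at most its mean.

Keep the channels with $\gamma a\le\omega_l\le b/\gamma$, and connect their networks from Lemma 12 in series. There are at most $\gamma^{-O(1)}\log(2b/a)$ of them, so the number of elements is at most
$$(1+O(\gamma))n+\gamma^{-O(1)}\log(2b/a).$$

The discarded part of (8) comes from $y\le2\gamma a$ and $y\ge b/(2\gamma)$. It is $O(\gamma)$ at $s=j\omega$ for $a\le\omega\le b$. By (9), the errors in the retained channels sum to at most
$$\sum_{l\in\mathbb Z}\frac{O(\gamma)}{1+w^{-1}|\sinh\log(\omega/\omega_l)|}=O\big(\gamma\log(1/w)\big)=O\big(\gamma\log(1/\gamma)\big).$$
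Taking $\gamma=c\epsilon^2$ proves condition 1.

**Proof of 2.** Let $\lambda_i$ be the poles of $Z$. The function $Z(s)\prod_i(s-\lambda_i)/(s+\bar\lambda_i)$ is analytic and bounded by one in the left half plane. Thus, for $|s|\le a/(2n)$,
$$|Z(s)|\le\Big(\frac{2n+1}{2n-1}\Big)^n\le3.$$
By Schwarz's lemma, $|Z(j\omega)-Z(0)|\le\gamma$ for $0\le\omega\le a_1=\gamma a/(8n)$. Similarly, $|Z(j\omega)-Z(\infty)|\le\gamma$ for $\omega\ge b_1=8nb/\gamma$. Let
$$Z_e=Z(0)\frac{\gamma a_1}{s+\gamma a_1}+Z(\infty)\frac{s}{s+b_1/\gamma},\qquad Z_m=Z-Z_e+2\gamma.$$

The function $Z_e$ is realized by at most four elements. On the axis, its first term has real part at most $Z(0)$, and modulus at most $\gamma$ for $\omega\ge a_1$. Its second term has real part at most $Z(\infty)$, and modulus at most $\gamma$ for $\omega\le b_1$. It follows that $Z_m$ is stable and PR, with degree at most $n+2$ and $\|Z_m\|_\infty\le4$. Also, $|Z_m(j\omega)|\le5\gamma$ for positive $\omega$ outside $[a_2,b_2]=[\gamma^2a_1,\,b_1/\gamma^2]$.

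Use condition 1 to match $Z_m$ to within $\gamma$ on $[a_3,b_3]=[\gamma^2a_2/3,\,3b_2/\gamma^2]$. Add a series resistance $\gamma$, and call the resulting impedance $Z_1$. Then connect the lossless admittance $y=\gamma(a_2/s+s/b_2)$ in parallel, obtaining $Z_2$. There are three ranges of positive frequencies.

- On $[a_2,b_2]$, we have $|y|\le\gamma$ and $|Z_1|\le5$, so $Z_2=Z_m+O(\gamma)$.
- On the rest of $[a_3,b_3]$, we have $\Re Z_1\ge\gamma$ and $|Z_1|\le7\gamma$, so $|Z_2|\le1/\Re(1/Z_1)\le49\gamma$.
- Outside $[a_3,b_3]$, we have $|y|\ge2/\gamma$ and $|1/Z_1|\le1/\gamma$, so $|Z_2|\le\gamma$.

Therefore $\|Z_e+Z_2-Z\|_\infty=O(\gamma)$. The number of elements is at most $(1+\gamma)n+M\log(2nb/a)$, where $M=\gamma^{-O(1)}$. Since $M\log n\le\gamma n+M\log(M/\gamma)$, taking $\gamma=c\epsilon$ proves condition 2. ∎

*Proof of Corollary 3.* Scale so that $R=1$. The function $Z'=Z/(1+\epsilon Z/4)$ lies in $\mathcal Z_n$, and $\|Z'\|_\infty\le4/\epsilon$. By A2, applied to the admittances, its reflection coefficient is within $\epsilon/2$ of that of $Z$. Take an $(\epsilon^2/16)$-realization of $Z'$ on $[a,b]$. By A2, applied to the impedances, this introduces a further error of at most $\epsilon/2$. ∎

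## VI. Lower bounds at finite tolerance

Let
$$H(s)=\frac{s^2+\frac12s+\frac23}{s^2+\frac13s+\frac32}.$$
In the parametrization of [7], this is the biquadratic minimum function with $W=\frac23$ and $K=\omega_0=F=1$. By [7, Theorem 6], every RLC network with impedance $H(s)$ contains at least five energy storage elements. Exchanging inductors and capacitors gives the same conclusion for $H(1/s)$. We first make this statement robust.

**Lemma 13.** There is an absolute constant $\eta>0$ with the following property. Let $\tilde H$ be $H(s)$ or $H(1/s)$. Let $\hat Z$ be the impedance of an RLC network with at most four energy storage elements, or of an open or short circuit. Then
$$\max_{1\le\sigma\le2}\Big|\frac1{1+\hat Z(\sigma)}-\frac1{1+\tilde H(\sigma)}\Big|\ge\eta.$$

*Proof.* Star-mesh transformations eliminate every nonterminal vertex that is incident only with resistors. At most ten vertices remain. After merging parallel resistors, there are finitely many graphs to consider.

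For each graph, let the element values range over the compact interval $[0,\infty]$, whose endpoints represent opened or shorted elements. By A8, the displayed maximum is a continuous function of these values. It is never zero, since otherwise $\hat Z\equiv\tilde H$, contrary to [7]. So it has a positive minimum. ∎

*Proof of Theorem 4.* The impedance of an $\epsilon$-realization is PR and bounded on the axis, and hence stable. So the error bound holds throughout $\mathbb C_+$.

**Proof of 1.** Take $Z=1+\big(\frac{1-s}{1+s}\big)^n$, so that $\|Z\|_\infty=2$. If $\|\hat Z-Z\|_\infty<1$, then $\hat Z-1$ has $n$ zeros in $\mathbb C_+$ by Rouché's theorem. Thus $\hat Z$ has degree at least $n$, and the network has at least $n$ energy storage elements.

**Proof of 2.** Let $n=2k$, and let $q$ be a large absolute constant. Put $H_l(s)=H(s)$ for odd $l$ and $H_l(s)=H(1/s)$ for even $l$, so that $H_l(\infty)=H_{l+1}(0)$. Define
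$$Z_0(s)=H_1(0)+\sum_{l=1}^k\big(H_l(s/q^{2l})-H_l(0)\big).$$

Assign each positive number to the *window* $l\in\{1,\dots,k\}$ for which $q^{2l}$ is nearest on a logarithmic scale. On the closed right half plane, $H_l(s)-H_l(0)=O(|s|)$ and $H_l(s)-H_l(\infty)=O(1/|s|)$. Summing geometric series gives
$$Z_0(s)=H_l(s/q^{2l})+O(1/q)\qquad(\Re s\ge0,\ |s|\text{ in window }l).$$
Adding a constant $O(1/q)$ to $Z_0$ yields $Z\in\mathcal Z_n$ with $\|Z\|_\infty=O(1)$ and pole moduli in $[1,2q^n]$.

Consider an $\epsilon_0$-realization of $Z$. Assign each energy storage element to the window of the positive $s$ at which its impedance equals one. Let $m_l$ be the number assigned to window $l$.

For $s\in[q^{2l},2q^{2l}]$, an element of window $i\ne l$ has either impedance or admittance at most $2q^{1-2|i-l|}$. Short or open all these elements accordingly. This leaves at most $m_l$ energy storage elements. If $m_l\le4$, then A8 and Lemma 13 give
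$$2\sum_{i\ne l}m_i\,q^{1-2|i-l|}\ge\eta-O(\epsilon_0+1/q).$$

Let $r_i=\max\{m_i-5,0\}$, so that $m_i\le5+r_i$. For $q$ large and $\epsilon_0$ small, it follows that
$$\sum_{i\ne l}r_i\,q^{1-2|i-l|}\ge\eta/4\qquad\text{whenever }m_l\le4.$$
Suppose there are $d$ such windows. Summing over them gives $(3/q)\sum_ir_i\ge d\eta/4$. For $q\ge60/\eta$, this implies $\sum r_i\ge5d$. Hence
$$\sum_lm_l\ge5(k-d)+\sum_ir_i\ge5k.$$

**Proof of 3.** Let $n=2k$ and $\epsilon=n^{-K_0}$. Fix distinct $\omega_1,\dots,\omega_k\in(1,2)$. For complex $\alpha_i,\beta_i$ within $\frac14$ of 1, let
$$Z(s)=2+\sum_{i=1}^k\Big(\frac{h\alpha_i}{s-j\omega_i+h\beta_i}+\frac{h\bar\alpha_i}{s+j\omega_i+h\bar\beta_i}\Big).$$
Each fraction has modulus at most $\frac53$ on the closed right half plane, and tends to zero away from its own point $\pm j\omega_i$ as $h\to0$. So we can fix $h>0$ such that every such $Z$ lies in $\mathcal Z_n$, has $\|Z\|_\infty\le4$, has pole moduli in $[1,2]$, and satisfies
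$$\Big|Z(j\omega_i+lh)-2-\frac{\alpha_i}{l+\beta_i}\Big|\le\epsilon\qquad(l=1,2).$$

The map $(\alpha,\beta)\mapsto(\alpha/(1+\beta),\alpha/(2+\beta))$ is locally invertible. Thus the $2n$ real and imaginary parts of the samples $Z(j\omega_i+lh)$ can be placed within $\epsilon$ of any point of a cube of side $c$. Choose one $Z$ for each point of a grid of spacing $20\epsilon$ in this cube. There are at least $(c/\epsilon)^{2n}$ such functions. The samples of their $\epsilon$-realizations lie within $5\epsilon$ of the grid points in each coordinate. They are therefore distinguished by strict comparison with $O(n/\epsilon)$ coordinate thresholds.

Suppose all these functions have $\epsilon$-realizations with at most $m\le2n$ elements. There are $n^{O(m)}$ choices of connected graph and element types. By Kirchhoff's formula, the impedance of each is a ratio of polynomials in the element admittances. Their degrees are at most the number of elements, and the denominator does not vanish for $s\in\mathbb C_+$.

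Each comparison is thus the sign of a real polynomial in the conductances, capacitances and inverse inductances, of degree at most twice the number of elements. By A9,
$$(c/\epsilon)^{2n}\le\big(n^{O(1)}/\epsilon\big)^m.$$
Hence $m\ge2n\,(K_0-O(1))/(K_0+O(1))$. This exceeds $3n/2$ when $K_0$ is large enough. ∎

## VII. Conclusions

At a fixed tolerance, the McMillan degree is asymptotically the worst-case number of elements needed for stable PR impedances whose poles span $o(n)$ decades. The excess found in [7] persists at a fixed tolerance when it is repeated at widely separated time scales. Within a narrow band, almost all resonators can share their coupling elements, and the excess is of lower order.

We have not optimized $K$, and the value given by the proof is far too large for practical design. The theorems give no upper bound for exact realization. Two questions remain open here. The first is whether the term $\epsilon n$ can be removed from (1). The second is whether $n+o(n)$ energy storage elements suffice for exact realization when the pole moduli lie in a fixed band and $\Re Z(j\omega)$ is at least a fixed fraction of $\|Z\|_\infty$.

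## Appendix: Results from analysis and network theory

**A1 (Foster expansions [15]).** A nonzero lossless PR function of degree $d$ is the impedance of an LC network with $d$ elements. Its reciprocal is lossless, as is the function obtained by removing its pole at the origin. If $S$ is stable, symmetric and unitary on $j\mathbb R$, and $\det(I+S(\infty))\ne0$, then $2(I+S)^{-1}-I$ has the form (2). Indeed, this matrix has nonnegative Hermitian part in $\mathbb C_+$ and is skew-Hermitian on the axis. Its poles are therefore simple and imaginary with positive semidefinite residues, and symmetry makes the residues and $A$ real.

**A2.** If $Y$ and $Y'$ are matrices with nonnegative Hermitian parts, then $\|(I+Y)^{-1}\|\le1$. The resolvent identity gives $\|(I+Y)^{-1}-(I+Y')^{-1}\|\le\|Y-Y'\|$.

**A3 (Rellich; see [20, Ch. II]).** A unitary matrix that depends analytically on $x\in\mathbb R$ has analytic eigenvalues and an analytic orthonormal basis of eigenvectors.

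**A4 (The rational Nehari problem; see [21, Chs. I, IV]).** Let $R$ be a scalar rational function of degree $d$ with no poles on $j\mathbb R\cup\infty$. Its distance from $H^\infty$ is attained by a stable function of degree at most $d$. To see this, let $b$ be the Blaschke product of the poles of $R$ in $\mathbb C_+$. By Pick's theorem, the optimal error is a constant times $b_1/b$, where $b_1$ is a Blaschke product of lower degree than $b$. The poles of the approximant are thus among those of $b_1$ and the left half plane poles of $R$.

Consequently, a function on the axis that is within $\delta$ of both $R$ and $H^\infty$ is within $3\delta$ of a stable function of degree at most $d$.

**A5 (Duality and Carleson's theorem [21, Chs. II, IV]).** The distance of a bounded function $E$ from $H^\infty$ is the supremum of $|\int E(x)f(jx)\,dx|$ over $f\in H^1$ with $\|f\|_1\le1$. By density, rational $f$ suffice. Suppose a positive measure $\mu$ on $\mathbb C_+$ gives mass $O(\ell)$ to every square having a side of length $\ell$ on $j\mathbb R$. Then $\int|f|\,d\mu=O(\|f\|_1)$ for all $f\in H^1$.

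**A6 (Pekarskii [22]).** If $f$ is analytic in the unit disc and $f'$ lies in the Hardy space $H^1$ of the disc, then for every $m\ge1$ there is a rational function of degree at most $m$ within $O(\|f'\|_1/m)$ of $f$ on the closed disc. We use this after a conformal map. If $f\in H^\infty$ is smooth up to the boundary, including $\infty$, and has total variation $v$ on $j\mathbb R$, then it is within $O(v/m)$ of a stable function of degree at most $m$.

**A7 (Jackson; see [23, Ch. III]).** A $\pi$-periodic function of $\xi$ with Lipschitz constant $L$ is within $O(L/m)$ of a trigonometric polynomial of degree $m$ in $2\xi$. Such a polynomial is a bounded rational function of $x=\tan\xi$, of degree at most $2m$.

**A8 (Networks at positive real $s$; see [24, Chs. II, IX]).** For $s>0$, an RLC network is a network of positive conductances $y_e(s)$. Its admittance is the minimum of $\sum_ey_ev_e^2$ over vertex potentials with unit terminal voltage, where $v_e$ is the voltage across $e$. No element voltage or current exceeds the terminal voltage or current in modulus. So the derivative of the network admittance with respect to an element admittance lies in $[0,1]$, and likewise for impedances. Hence changing one element impedance from $z$ to $z'\ne z$ changes $1/(1+Z)$ by at most $\min\{|z-z'|,\,|1/z-1/z'|\}$. The values $0$ and $\infty$ are allowed.

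**A9 (Warren [25]).** Let $M\ge m$. Any $M$ real polynomials of degree at most $d$ in $m$ variables take at most $(4edM/m)^m$ sign patterns with no zero entry.
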